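\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\epsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\vr}{\varrho}
\newcommand{\bG}{\mathbf G}
\newcommand{\cM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ps}{\Pi_{\rm s}}
\newcommand{\Pf}{\Pi_{\rm f}}
\newcommand{\Uin}{U^{\rm in}}
\newcommand{\Uout}{U^{\rm out}}

\title{The exit rate of the random Poincar\'e map from a small ball,\\
uniformly as a multiplier tends to $\pm1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first exit of the Poincar\'e map of a noisy limit cycle from a
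ball of radius $h$ around its fixed point. Let $\sigma$ be the noise intensity,
and let the linearized map have norm at most $1-\eps$. For $\sigma$ below a
threshold of order $\eps$, Hitczenko and Medvedev bounded the probability of
exit per rotation by a power of $\sigma$. We find the exit rate up to a factor
$1+o(1)$, uniformly in $\eps$, throughout the range $\sigma\ll h\sqrt\eps$.
It is a sum of two terms of Eyring--Kramers type, each multiplied by a factor
defined by a Gaussian random walk. These factors produce a turnover at
$\sigma\asymp\eps h$. If no multiplier approaches $-1$, they are values of the
Mel'nikov--Meshkov function.

We assume that the coefficients are smooth and that the ball is Euclidean and
small ($h\le c\eps$ suffices). The top eigenvalue of the stationary covariance
of the linearized map must be separated by a gap of order $1/\eps$, and
multipliers near the unit circle must lie within $O(\eps)$ of $\pm1$. The
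dimension is arbitrary, and the noise may be degenerate.
\end{abstract}

\section{Introduction}

A limit cycle oscillator driven by weak noise makes many rotations before it
strays from its cycle. In models of neurons such counts are observable, for
instance as the number of spikes in a burst. These models often have a slow
variable or operate near a bifurcation, so that the cycle attracts only weakly.
There are then two small parameters, the noise intensity $\sigma$ and the
stability margin $\eps$, and one needs estimates that are uniform in both.

The theory of large deviations gives exit times on the logarithmic scale
\cite{FW}, and the exit time from a neighborhood of a stable equilibrium is
asymptotically exponential \cite{Day}. For periodic orbits, Hitczenko and
Medvedev \cite{HM} constructed the random Poincar\'e map (PM) and studied its
first exit time $\tau$ from a ball of radius $h$. Their main theorem states
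that, for nondegenerate noise and $\sigma<\sigma_0=O(\eps)$,
\begin{equation}\label{HM}
\P(\tau=n+1\mid\tau>n)\le C(\sigma h^2)^{2/3},\qquad n\ge1.
\end{equation}
For the linearized PM they gave exponentially small upper and lower bounds with
different exponents. Berglund and Landon \cite{BL} derived an asymptotically
geometric law from the principal eigenvalue of a killed chain. The spectral
approach was developed in \cite{BG,BB,B}, where the orbits are fixed and the
exit rates are evaluated on the logarithmic scale. Prefactors for irreversible
diffusions with point attractors were derived formally in \cite{BR,GSV}, and
Nectoux \cite{N} recently proved the formula of \cite{BR} for a class of double
wells. In these works, too, the drift is fixed as the noise vanishes.

In this paper we replace \eqref{HM} by an asymptotic formula for the nonlinear
PM that stays valid as Floquet multipliers tend to $1$ or $-1$. Under
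hypotheses (H1)--(H4) below, the exit rate is
\[
(\Theta_+p_++\Theta_-p_-)\bigl(1+O(s^{1/40})\bigr),\qquad
s=\frac{\sigma}{h\sqrt\eps}.
\]
Here $p_\pm\asymp s\,e^{-V_\pm/\sigma^2}$ are computed along two optimal paths.
Since $V_\pm/\sigma^2\asymp s^{-2}$, the formula covers the entire range in
which the exponent is large. The factors $\Theta_\pm$ are of order
$\min\{1,(\eps h/\sigma)^2\}$. They tend to $1$ for a fixed cycle. For
$\sigma\gg\eps h$ the visits of the PM to the exterior of the ball come in long
clusters, and $\Theta_\pm$ change the order of the rate. For $\sigma=O(\eps h)$
we estimate the left hand side of \eqref{HM} itself. For larger $\sigma$ we
estimate its averages over blocks of about $(\sigma/\eps h)^2$ rotations, which
are much shorter than the relaxation time $1/\eps$. Compared with \cite{HM}, we
need more smoothness, a Euclidean norm, a gap condition and an explicit bound
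on $h$. We do not need nondegenerate noise.

When no multiplier approaches $-1$, $\Theta_\pm$ are values of the function
that Mel'nikov and Meshkov \cite{MM} obtained by a formal argument in the
Kramers turnover problem. The same function describes the overshoot of a
Gaussian random walk \cite{Sieg}. Our proof also borrows several classical
devices: exponential tilting followed by a local limit estimate \cite{BRR}, the
use of a smooth solution of a Hamilton--Jacobi equation to compute prefactors
\cite{FJ,GSV}, and Pickands' division of time into short blocks \cite{Pick}.
The work lies in making them uniform in $\eps$ for a chain that is observed at
random times and need not have a density. We obtain the local limit estimate by
averaging over the tilt.

Section~\ref{results} states the results. The optimal paths are constructed in
Section~\ref{paths}, and the factors $\Theta_\pm$ are studied in
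Section~\ref{walk}. Section~\ref{nonlinear} contains the proof of the main
result, Theorem~\ref{main}. Three classes of oscillators are considered in
Section~\ref{applications}, and Section~\ref{discussion} lists what is left
open.

\section{Assumptions and results}\label{results}

\subsection{The model}
Consider the It\^o equation
\begin{equation}\label{sde}
dz_t=f(z_t)\,dt+\sigma P(z_t)\,dW_t,\qquad z_t\in\R^{d+1},
\end{equation}
with smooth $f$ and $P$. The matrix $P$ may be rectangular and of any rank.
Suppose that $\dot z=f(z)$ has a periodic orbit, and that a tube around it has
smooth coordinates $(\theta,\rho)\in(\R/\mathbb Z)\times\{|\rho|<1\}$ in which
the orbit is $\{\rho=0\}$. Fix $K\ge2$. We assume that, on the tube, the
$C^{10}$ norms of $f$, $P$, the chart and its inverse are at most $K$, and that
$f\cdot\nabla\theta\ge1/K$. \emph{The positive constants $c,C$, and those
implied by $O(\cdot)$ and $\asymp$, depend only on $K$ and the dimensions.}

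Dividing $f$ and $PP^\T$ by $f\cdot\nabla\theta$ is a change of time, and it
does not affect the PM. We therefore take $f\cdot\nabla\theta=1$.

\subsection{The Poincar\'e map}
Lift $\theta$ to $\R$ and start \eqref{sde} on the section $\theta=0$. Let
$\rho_n$ be the value of $\rho$ when $\theta$ first reaches $n$. Put
$|\rho_n|=\infty$ if the trajectory leaves the tube earlier, and define
\[
\tau=\min\{n\ge1:\ |\rho_n|>h\}.
\]
Write the deterministic equation as $\dot\rho=F(\theta,\rho)$. Let
$\Phi(\theta)$ be the principal matrix solution of its linearization at
$\rho=0$, and let $H(\theta)$ be the value of $(D\rho)P$ on the orbit. The
matrix of the linearized PM and its covariances are
\[
A=\Phi(1),\qquad
\Gamma=\int_0^1(A\Phi^{-1}H)(A\Phi^{-1}H)^\T d\theta,\qquad
Q_n=\sum_{0\le k<n}A^k\Gamma(A^\T)^k,\qquad Q=Q_\infty .
\]
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $Q$, with
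$\lambda_2=0$ if $d=1$, and let $\nu$ be a unit eigenvector for $\lambda_1$.
Let $\chi\le C$ be the $C^8$ norm of $F(\theta,\rho)-D_\rho F(\theta,0)\rho$.
For some $\eps\in(0,1)$ and $r\in\{1,2\}$ we assume:
\begin{description}
\item[(H1)] $\|A\|\le1-\eps$ in the Euclidean operator norm.
\item[(H2)] $\lambda_1-\lambda_2\ge1/(K\eps)$.
\item[(H3)] Each eigenvalue $\mu$ of $A$ satisfies $|\mu|\le1-1/K$ or
$|\mu^r-1|\le K\eps$.
\item[(H4)] $h\le\delta$ and $h\chi\le\delta\eps$.
\end{description}
Here $\delta>0$ is a small constant depending only on $K$ and the dimensions.
We write
\[
s=\frac{\sigma}{h\sqrt\eps},\qquad
\kappa=\frac{\eps}{s^2}=\Bigl(\frac{\eps h}{\sigma}\Bigr)^2,\qquad
\gamma=\frac1{40}.
\]

\subsection{The optimal paths}
For $\xi\in\R^d$, consider on the lifted tube the Cauchy problem
\begin{equation}\label{HJ0}
f\cdot\nabla\mathcal S+\tfrac12|P^\T\nabla\mathcal S|^2=0,\qquad
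\mathcal S|_{\theta=0}=\xi\cdot\rho .
\end{equation}

\begin{lem}\label{optimal}
Assume {\rm(H1)--(H4)} and let $|\xi|\le8K\eps h$. The method of
characteristics gives a solution $\mathcal S_\xi$ of \eqref{HJ0} on
$\{\theta\le0,\ |\rho|\le Ch\}$ with gradient $O(\eps he^{\eps\theta/2})$, and
the limit $\Lambda(\xi)=\lim_{\theta\to-\infty}\mathcal S_\xi(\theta,0)$ exists.
The field $f+PP^\T\nabla\mathcal S_\xi$ has exactly one trajectory $z_\xi(t)$,
$t\le0$, that approaches the orbit as $t\to-\infty$ and ends on $\theta=0$. Its
endpoint is $\nabla\Lambda(\xi)$. The equation $\nabla\Lambda(\xi)=h\xi/|\xi|$
has two locally unique solutions $\xi_\pm=h\lambda_1^{-1}(\pm\nu+O(\delta))$.
\end{lem}

For $\xi=\xi_\pm$ put $\Sigma=\nabla^2\Lambda(\xi)$ and
$\Sigma_\perp=\Sigma-\Sigma\xi\xi^\T\Sigma/(\xi\cdot\Sigma\xi)$. Integrating
along $z_\xi$, define
\[
V_\pm=\frac12\int_{-\infty}^0|P^\T\nabla\mathcal S_\xi|^2dt,\qquad
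\mathcal A_\pm=\exp\Bigl\{\frac12\int_{-\infty}^0
\operatorname{tr}(PP^\T\nabla^2\mathcal S_\xi)\,dt\Bigr\},
\]
\begin{equation}\label{ppm}
p_\pm=\frac{\sigma\mathcal A_\pm\,e^{-V_\pm/\sigma^2}}
{\sqrt{2\pi\,(\xi\cdot\Sigma\xi)\,\det(I-h^{-1}|\xi|\Sigma_\perp)}} .
\end{equation}

\subsection{The exit rate of the randomly perturbed PM}
Each of the two paths defines a random walk. For $1\le i\le r$, let
$\sigma^2\Delta_i$ be the part of the action $V_\pm$ spent on
$-i\le\theta\le1-i$, and put $\Delta_{i+r}=\Delta_i$. Let $\rho'$ be the point
where the path crosses $\theta=-1$, and put
$\beta=|\xi|(h^2-|\rho'|^2)/(2h\sigma^2)$. With independent standard normal
$\mathcal N_i$, set
\begin{equation}\label{U}
U_j=\sum_{i=1}^j\bigl(\sqrt{2\Delta_i}\,\mathcal N_i-\Delta_i\bigr)
+(\Delta_1-\beta)\one_{\{r\nmid j\}},\qquad
\bar U_j=\sup_{i\ge j}U_i,\qquad
\Theta_\pm^{(L)}=\frac1L\,\E\bigl(e^{\bar U_0}-e^{\bar U_L}\bigr).
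\end{equation}
Let $\Theta_\pm=\Theta_\pm^{(1)}$ if $\kappa\ge1$, and
$\Theta_\pm=\Theta_\pm^{(r)}$ if $\kappa<1$.

\begin{lem}\label{factor}
Under {\rm(H1)--(H4)}, $\Theta_\pm\asymp\min\{1,\kappa\}$, and
$\Theta_\pm^{(L)}=\Theta_\pm^{(r)}$ whenever $r$ divides $L$. If $r=1$, then
$\Theta_\pm=\Upsilon(\Delta_1)$, where
\begin{equation}\label{Ups}
\Upsilon(\Delta)=\exp\Bigl\{-\sum_{j\ge1}\frac1j
\operatorname{erfc}\frac{\sqrt{j\Delta}}2\Bigr\}.
\end{equation}
Moreover, $\Upsilon(\Delta)\to1$ as $\Delta\to\infty$ and
$\Upsilon(\Delta)\sim\Delta$ as $\Delta\to0$.
\end{lem}

The following theorem is our main result.

\begin{thm}\label{main}
There are $\delta,s_0>0$, depending only on $K$ and the dimensions, with the
following property. Assume {\rm(H1)--(H4)}, $0<s\le s_0$ and $\rho_0=0$. Put
\[
p=\Theta_+p_++\Theta_-p_-,\qquad
N=\lceil40\,\eps^{-1}\log(1/s)\rceil,\qquad
L_0=\lceil\sigma^2/(K\eps h)^2\rceil .
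\]
\begin{enumerate}
\item[(a)] For all $n\ge0$ and $L\ge L_0$, \
$\P(\tau\le n+L\mid\tau>n)\le CLp$.
\item[(b)] For all $n\ge N$ and $L\ge L_0$, \
$\P(\tau>n+L\mid\tau>n)=\exp\{-Lp\,(1+O(s^\gamma))\}$.
\item[(c)] $\E\tau=p^{-1}(1+O(s^\gamma))$ and
$\sup_n|\P(\tau>n)-(1-p)^n|\le Cs^\gamma$.
\item[(d)] If $PP^\T$ is positive definite on the tube, then $\tau$ is
asymptotically geometric: the limit of $\P(\tau=n+1\mid\tau>n)$ as $n\to\infty$
exists, and it equals $p\,(1+O(s^\gamma))$.
\end{enumerate}
\end{thm}

\begin{rem}
If $\sigma\le K\eps h$, then $L_0=1$. The left hand side of \eqref{HM} is then
at most $Cp$ for every $n$, and it equals $p\,(1+O(s^\gamma))$ for every
$n\ge N$.
\end{rem}

\section{The derivation of the optimal paths}\label{paths}

\subsection{The normal form}
\begin{lem}\label{floquet}
There are commuting real matrices $R,J$ and complementary projections
$\Ps,\Pf$, all of norm $O(1)$, such that $A=Je^R$, $J^2=I$, $J^r\Ps=\Ps$ and,
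for $t\ge0$,
\begin{equation}\label{R}
\|R\Ps\|\le C\eps,\quad \|e^{tR}\|\le Ce^{-\eps t},\quad
\|e^{tR}\Pf\|\le Ce^{-ct},\quad \int_0^\infty\|Re^{tR}\|\,dt\le C .
\end{equation}
On the range of $\Ps$ we have $Jx\cdot Jx'=x\cdot x'+O(\eps|x||x'|)$.
\end{lem}

\begin{proof}
If $\eps$ exceeds a small constant, take $\Ps=0$. Otherwise let $\Ps$ be the
spectral projection for the eigenvalues with $|\mu^r-1|\le K\eps$. These form at
most two clusters, near $1$ and $-1$, which are separated from the rest of the
spectrum. Put the restriction of $A$ to a cluster in Schur form $(a_{ij})$.
Each principal $2\times2$ submatrix is a triangular contraction, so
$|a_{ij}|^2\le(1-|a_{ii}|^2)(1-|a_{jj}|^2)=O(\eps^2)$ for $i<j$. Thus
$A=\pm I+O(\eps)$ there, and we take $R=\log(\pm A)$.

On the range of $\Pf$, define $\log A$ by the Cauchy integral, with a cut far
from the spectrum, and let $R$ be its real part. It is $O(1)$ because $A$ and
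$A^{-1}$ are. Both $\log A$ and its conjugate are polynomials in $A$. Hence
$e^{2R}=A^2$, and the eigenvalues of $R$ have real parts $\log|\mu|$. Set
$J=Ae^{-R}$. By (H1), the form
$\mathcal Q(x)=\int_0^2e^{2\eps t}|e^{tR}x|^2dt\asymp|x|^2$ satisfies
\begin{equation}\label{lyap}
\nabla\mathcal Q\cdot Rx=e^{4\eps}|A^2x|^2-|x|^2-2\eps\mathcal Q
\le-2\eps\mathcal Q .
\end{equation}
This gives the second bound in \eqref{R}, and the fourth follows from the other
three. Finally, $|Jx|\le(1+C\eps)|x|$ on the range of $\Ps$. Since $J^2=I$, the
last assertion follows by polarization.
\end{proof}

Put $x=h^{-1}e^{\theta R}\Phi(\theta)^{-1}\rho$ and $\vs=\sigma/h=s\sqrt\eps$.
On the section $\theta=k$ we have $\rho/h=J^kx$. By It\^o's formula,
$X=(\theta,x)$ satisfies
\begin{equation}\label{nf}
d\theta=(1+\vs^2b_0)\,dt+\vs\,b\cdot dW,\qquad
dx=(Rx+\eps g+\vs^2g_0)\,dt+\vs\,G\,dW,
\end{equation}
with $g(\theta,0)=0$. Let $G_0(\theta)=e^{\theta R}\Phi^{-1}H$, so that
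$Q_n=\int_{-n}^0e^{-tR}G_0G_0^\T e^{-tR^\T}dt$. Fix a large constant $M$. By
(H4), the functions $b,b_0,g,g_0,G-G_0$ are $O(\delta)$ in $C^8$ on
$|\rho|\le2Mh$. We multiply them by a cutoff function of $|\rho|/h$ that equals
$1$ on $[0,M]$ and vanishes beyond $2M$. The resulting system is defined for all
$x$ and is invariant under $(\theta,x)\mapsto(\theta+1,Jx)$. We work with it
from now on; \eqref{tube} below shows that the cutoff is harmless. The
constants are chosen in the order $M,\delta,s_0$. We write $\bG$ for the matrix
$G$ with the row $b^\T$ added on top, and $D=(\partial_\theta,\nabla_x)$.

\subsection{The Hamilton--Jacobi equation}
With $\mathcal S=\eps h^2S$ and $\xi=\eps hq$, problem \eqref{HJ0} becomes
\begin{equation}\label{HJ}
S_\theta+(Rx+\eps g)\cdot\nabla_xS+\tfrac\eps2|\bG^\T DS|^2=0,\qquad
S(0,x;q)=q\cdot x .
\end{equation}
Let $|q|\le8K$. For bounded $\eta=\nabla_xS$, the implicit function theorem
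turns \eqref{HJ} into $S_\theta+\mathcal H=0$, where
\[
\mathcal H(\theta,x,\eta)=\eta\cdot Rx+\tfrac\eps2|G_0^\T\eta|^2
+\eps\mathcal H_1,\qquad
\|\mathcal H_1\|_{C^8}=O(\delta),\quad \mathcal H_1(\theta,x,0)=0 .
\]
The characteristic through $(\theta_0,x_0)$, $\theta_0\le2$, solves
\begin{equation}\label{char}
\begin{aligned}
\eta(t)&=e^{-tR^\T}q+\eps\int_t^0e^{(t'-t)R^\T}\nabla_x\mathcal H_1\,dt',\\
x(t)&=e^{(t-\theta_0)R}x_0+\eps\int_{\theta_0}^te^{(t-t')R}
(G_0G_0^\T\eta+\nabla_\eta\mathcal H_1)\,dt'.
\end{aligned}
\end{equation}
Insert the first line into the term $G_0G_0^\T\eta$, and use the norm
$\sup|x|+\sup e^{-\eps t/2}|\eta|$. The function $\nabla_x\mathcal H_1$ is a
smooth $O(\delta)$ matrix times $\eta$. By \eqref{R}, the terms containing
$\mathcal H_1$ therefore define a map that is $O(\delta)$ together with its
first three derivatives. So \eqref{char} has a unique solution with $\eta$ in a
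fixed ball of this norm. Together with its derivatives in $(x_0,q)$, it is
$O(\delta)$-close to the solution for $\mathcal H_1=0$. The same holds for
$\theta_0=-\infty$, with the term $x_0$ omitted.

Put $S(\theta_0,x_0;q)=q\cdot x(0)-\int_{\theta_0}^0(\eta\cdot\dot x-\mathcal H)\,dt$.
The first variation formula gives
$dS=\eta(\theta_0)\cdot dx_0-\mathcal H\,d\theta_0+x(0)\cdot dq$. Hence $S$
solves \eqref{HJ}, and
\begin{equation}\label{gradS}
\nabla_xS=e^{-\theta R^\T}q+O(\delta e^{\eps\theta/2}).
\end{equation}
This estimate can be differentiated twice in $(x,q)$. By \eqref{HJ}, for bounded
$x$ the function $DS$ and its derivatives up to order two in $(\theta,x,q)$ are
$O(e^{\eps\theta/2})$.

Add $\eps\bG\bG^\T DS$ to the drift in \eqref{nf}, and change time by dividing
the generator by $1+\eps b\cdot\bG^\T DS=1+O(\delta\eps)$. We obtain the
\emph{tilted system}
\begin{equation}\label{tilt}
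dX=\bigl(1,\ Rx+\eps g^q(X)\bigr)dt+\vs^2g_0^q(X)\,dt+\vs\,\bG^q(X)\,dW .
\end{equation}
Here $g^q-G_0G_0^\T e^{-\theta R^\T}q$ and $\nabla_xg^q$ are $O(\delta)$. For
bounded $x$, the functions $g^q,g_0^q,\bG^q$ are bounded in $C^2$ with respect
to $(X,q)$.

Given $n\ge0$ and $|\bar\vr|\le1$, put $S_n(q)=S(-n,J^n\bar\vr;q)$. Let
$(t,x^q(t))$ be the solution of \eqref{tilt} with $\vs=0$ and
$x^q(-n)=J^n\bar\vr$. This is the characteristic \eqref{char}. Since
$\nabla_xg^q=O(\delta)$, any two solutions approach each other at rate $\eps/2$.
Thus exactly one solution is bounded on $(-\infty,0]$, and it is
$O(e^{\eps t/2})$. We use it when $n=\infty$. Along these paths, set
\[
u(t)=(\bG^q)^\T DS,\qquad \Psi(t)=D(\nabla_qS)\,\bG^q .
\]
By \eqref{HJ}, $dS/dt=\frac\eps2|u|^2$. Differentiating \eqref{HJ} in $q$ shows
that $\nabla_qS$ is a first integral of the tilted vector field. A second
differentiation gives $d(\nabla_q^2S)/dt=-\eps\Psi\Psi^\T$. Therefore
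\begin{equation}\label{hess}
\nabla S_n(q)=x^q(0),\qquad \nabla^2S_n(q)=\eps\int_{-n}^0\Psi\Psi^\T dt .
\end{equation}
In particular, $S_n$ is convex. By \eqref{char} and $S_n(0)=0$, it is bounded in
$C^3$, and
\begin{equation}\label{quad}
S_n(q)=q\cdot A^n\bar\vr+\tfrac\eps2\,q\cdot Q_nq+O(\delta)\quad\text{in }C^2.
\end{equation}
At $x=0$, \eqref{HJ} reads
$S_\theta=-\frac\eps2|\bG^\T DS|^2=O(\eps e^{\eps\theta})$. Together with
\eqref{gradS}, this gives a limit $S_\infty$, independent of $\bar\vr$, with
\begin{equation}\label{limit}
S_n=S_\infty+O(e^{-\eps n/2})\ \text{ in }C^2,\qquad
S_n\uparrow S_\infty\ \text{ if }\bar\vr=0 .
\end{equation}

\subsection{Proof of Lemma~\ref{optimal}}
Call the pair $(n,\bar\vr)$ \emph{long} if $N\le n\le2N$. Call it
\emph{regular} if it is long, or if $\bar\vr=0$, $n\le2N$ and
$\|Q_n\|\ge\lambda_1-1/(2K\eps)$. For a regular pair $\eps n\ge c$, because
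$\|Q_n\|\le Cn$. Since $Q_n\le Q$, the two largest eigenvalues $l_1,l_2$ of
$\eps Q_n$ satisfy $l_1\le C$ and $l_1-l_2\ge1/(2K)$. Define
$I_n(\vr)=\max_{|q|\le8K}(q\cdot\vr-S_n(q))\ge0$.

\begin{lem}\label{geometry}
Let $(n,\bar\vr)$ be regular, or let $n=\infty$. Let $\nu_n$ be a top unit
eigenvector of $Q_n$. The system $\nabla S_n(\lambda y)=y$, $|y|=1$ has locally
unique solutions $(\lambda_\pm,y_\pm)=(1/l_1,\pm\nu_n)+O(\delta)$. With
$v_\pm=I_n(y_\pm)$ and $v_n=\min v_\pm$, for all $\vr\in\R^d$,
\begin{equation}\label{coercive}
I_n(\vr)\ge v_n+c\min\{1,|\vr-y_+|^2,|\vr-y_-|^2\}-C(1-|\vr|)^+ .
\end{equation}
If $(n,0)$ is regular, then $v_n\ge v_\infty$. If $n\le2N$ and $(n,0)$ is not
regular, then $I_n(\vr)\ge v_\infty+c-C(1-|\vr|)^+$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{quad}, the gap, and the inverse function
theorem. Also $v_\pm=1/(2l_1)+O(\delta)$. Let $l=(l_1+l_2)/2$. Drop the sign,
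write $\vr=y+e$, and let $e_\perp$ be the component of $e$ orthogonal to $y$.
Put $t=(|\vr|^2-1)/2=y\cdot e+|e|^2/2$. The choice $q=\lambda y+e_\perp/l$ and
Taylor's formula give, for $|e|\le1$,
\[
I_n(\vr)\ge v+\lambda\,y\cdot e+\frac{|e_\perp|^2}{2l}
=v+\lambda t+\frac12\Bigl(\frac1l-\lambda\Bigr)|e|^2-\frac{(y\cdot e)^2}{2l}.
\]
We have $1/l-\lambda\ge c$ and $(y\cdot e)^2\le2t^2+|e|^4$. This proves
\eqref{coercive} in neighborhoods of $y_\pm$ whose size does not depend on
$\delta$.

Outside them, write $\vr/|\vr|=\omega_1\nu_n+\omega_\perp$ and take
$q=\omega_1\nu_n/l_1+\omega_\perp/l$. By \eqref{quad},
\[
I_n(\vr)\ge\bigl(|\vr|-\tfrac12\bigr)
\bigl(\omega_1^2/l_1+|\omega_\perp|^2/l\bigr)-C\delta .
\]
This exceeds $v_n+c$ if $|\vr|\ge1-c'$, for a small constant $c'$. For
$|\vr|<1-c'$ use $I_n\ge0$.

If $\bar\vr=0$, then $I_n\ge I_\infty$ by \eqref{limit}, and so
$v_n\ge v_\infty$. In the nonregular case take $q=\vr/(l'|\vr|)$, where
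$l'=\eps\lambda_1-1/(2K)$. This gives $I_n(\vr)\ge(|\vr|-\frac12)/l'-C\delta$,
which implies the last claim.
\end{proof}

Lemma~\ref{optimal} now follows, with
$\Lambda(\xi)=\eps h^2S_\infty(\xi/\eps h)$ and
$\xi_\pm=\eps h\lambda_\pm y_\pm$. Indeed, for large $M$ the characteristics
involved do not meet the cutoff. In the scaled variables, with
$\hat\Sigma=\nabla^2S_\infty(\lambda y)$ and $\alpha=y\cdot\hat\Sigma y$,
\begin{equation}\label{pscaled}
p_\pm=\frac{s\,\mathcal A_\pm e^{-v_\pm/s^2}}
{\lambda\sqrt{2\pi\alpha\det(I-\lambda\hat\Sigma_\perp)}} .
\end{equation}
Here $\lambda\asymp\alpha\asymp1$ and
$\|\lambda\hat\Sigma_\perp\|\le l_2/l_1+C\delta\le1-c$. The same bounds hold for
every regular pair. For a long pair, \eqref{limit} shows that $\lambda$, $y$,
$v$, $\hat\Sigma$ and the path on $[-n/2,1]$ differ by $O(s^{10})$ from their
values at $n=\infty$. Errors of this size are absorbed below without comment.

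\subsection{The last rotations}
Fix one of the two solutions, and put $q=\lambda y$, $x^*=x^q$ and
$y_k=J^kx^*(k)$.

\begin{lem}\label{shape}
Let $(n,\bar\vr)$ be regular, or let $n=\infty$. Let $-n/2\le t\le1$ and
$j\ge1$.
\begin{enumerate}
\item[(a)] $|\dot x^*(t)|+|\Pf x^*(t)|\le C\eps$, \ $|A^{2j}y-y|\le C\eps j$, \
$|(A^\T)^{2j}y-y|\le C\sqrt{\eps j}$, and
$|\Pf^\T y|+|J^\T y-Jy|\le C\sqrt\eps$.
\item[(b)] Let $n\ge4$, and let $w$ be the $r$-periodic extension of
$u|_{[-r,0)}$. Both $u(t)$ and $w(t)$ equal
$G(t,y)^\T\Ps^\T q+O(\sqrt\eps+\eps|t|)$.
\item[(c)] If $n=\infty$, then $|y_{-j}|^2\le1-c\min\{1,\eps j\}$, \
$\Delta_1\asymp\beta\asymp\kappa$ and $\Delta_2\le C\kappa$. For $\eps j\le1$,
\begin{equation}\label{mean}
\frac{\lambda(|y_{-j}|^2-1)}{2s^2}=\E U_j+O\bigl(\kappa j(\sqrt\eps+\eps j)\bigr).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $x^*(t)=e^{(t+n)R}x^*(-n)+\eps\int_{-n}^te^{(t-t')R}O(1)\,dt'$.
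Either the first term is absent or $t+n\ge1/\eps$. So \eqref{R} shows that
$Rx^*$ and $\Pf x^*$ are $O(\eps)$, which gives the first two bounds. Every
contraction $B$ satisfies $|B^\T y-y|^2\le2(1-y\cdot By)$, and this gives the
third. Since $A^2-I$ has a bounded inverse on the range of $\Pf$, we get
$\Pf^\T y=O(\sqrt\eps)$. Finally,
$|A^\T y-Ay|^2\le2(1-y\cdot A^2y)=O(\eps)$, while $Ay=Jy+O(\eps)$ and
$A^\T y=J^\T y+O(\sqrt\eps)$.

(b) By \eqref{char} and (a),
\begin{equation}\label{eta}
\eta(t)=\Ps^\T q+O(\sqrt\eps+\eps|t|),\qquad \Ps^\T q=q+O(\sqrt\eps).
\end{equation}
Along the path, $S_\theta=O(\eps)$ and $x^*(t)=y+O(\eps|t|)$. This proves the
claim for $u$. The symmetry $G(\theta+1,Jx)=JG(\theta,x)$ shows that
$\Ps G(\cdot,y)$ is $2$-periodic. If $r=1$, it is $1$-periodic up to $O(\eps)$,
because $\Ps J=\Ps$ and $Jy=y+O(\eps)$. The claim for $w$ follows.

(c) Let $x^0$ be the solution of \eqref{char} with $\mathcal H_1=0$,
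$\theta_0=-\infty$ and $q=\pm\nu/(\eps\lambda_1)$. Then
$J^jx^0(-j)=\pm\lambda_1^{-1}Q(A^\T)^j\nu$ has norm at most $(1-\eps)^j$. The
difference $e=x^*-x^0$ has the form $\eps\int e^{(t-t')R}O(\delta)\,dt'$. So
$e=O(\delta)$, while $\dot e$ and $\Pf e$ are $O(\delta\eps)$. By the last
assertion of Lemma~\ref{floquet},
\[
|y_{-j}|^2-|J^jx^0(-j)|^2=\bigl(e\cdot(2x^0+e)\bigr)(-j)+O(\delta\eps).
\]
The function $e\cdot(2x^0+e)$ vanishes at $t=0$, so the right hand side is
$O(\delta\min\{1,\eps j\})$. This proves the bound on $y_{-j}$. Since also
$|y_{-1}|=1+O(\eps)$, we get $\beta\asymp\kappa$.

Next, $\Delta_i=\frac\kappa2\int_{-i}^{1-i}|w|^2dt\le C\kappa$ and
$\Delta_1=\frac\kappa2(q\cdot\Gamma q+O(\delta))$. From $Q=\Gamma+AQA^\T$ we
obtain $\nu\cdot\Gamma\nu\ge\eps\lambda_1\ge1/K$. Hence $\Delta_1\asymp\kappa$.

To prove \eqref{mean}, put $q_k=(J^\T)^k\eta(k)=(A^\T)^{|k|}q+O(\delta)$ for
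$k\le0$. By symmetry and uniqueness in \eqref{char}, $\nabla S_\infty(q_k)=y_k$
and $I_\infty(y_k)=\frac\eps2\int_{-\infty}^k|u|^2dt$. For $k\le k'\le0$,
convexity therefore gives
\begin{equation}\label{convex}
q_k\cdot(y_{k'}-y_k)\le\frac\eps2\int_k^{k'}|u|^2dt\le q_{k'}\cdot(y_{k'}-y_k).
\end{equation}
Take $k=-j$, and take $k'\in(-r,0]$ with $k'\equiv k\pmod r$. By (a) and
\eqref{eta}, $y_{k'}-y_k=O(\eps j)$, and both $q_k$ and $q_{k'}$ equal
$\lambda y_{k'}+O(\sqrt\eps+\eps j)$. Thus \eqref{convex} and (b) yield
\[
\frac{\lambda(|y_{k'}|^2-|y_k|^2)}{2s^2}
=\frac\kappa2\int_k^{k'}|w|^2dt+O\bigl(\kappa j(\sqrt\eps+\eps j)\bigr).
\]
Since $|y_0|=1$ and $\beta=\lambda(1-|y_{-1}|^2)/(2s^2)$, this is \eqref{mean}.
\end{proof}

\section{The Gaussian random walk}\label{walk}

In this section we prove Lemma~\ref{factor}. By Lemma~\ref{shape}(c),
$\E U_j\le-c\kappa j$, and $U_j-\E U_j$ is a Gaussian martingale with variance
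at most $C\kappa j$. Doob's inequalities for its exponentials give
\begin{equation}\label{doob}
\P(\bar U_L\ge t)\le e^{-ct-c'\kappa L}\quad(t\in\R),\qquad
\E\max_{j<L}e^{kU_j}\le e^{Ck^2(1+\kappa(L-1))}\quad(k\ge1).
\end{equation}
Let $r$ divide $j$. Then $\E e^{U_j}=1$, and $e^{\bar U_j}-e^{\bar U_{j+r}}$ is
$e^{U_j}$ times an independent copy of $e^{\bar U_0}-e^{\bar U_r}$. Summing over
such $j<L$ gives $\Theta^{(L)}=\Theta^{(r)}$ when $r$ divides $L$.

Suppose $\kappa<1$. Choose an even $L\asymp1/\kappa$ so large that
$\P(\bar U_L<-1)\ge\frac12$. Then
$\frac14\le\E(e^{\bar U_0}-e^{\bar U_L})\le C$ by \eqref{doob}, so
$\Theta^{(r)}\asymp\kappa$. Now suppose $\kappa\ge1$. The variable
$\bar U_1-\sqrt{2\Delta_1}\,\mathcal N_1$ is independent of $\mathcal N_1$. By
the argument for \eqref{doob}, it is at most $C$ with probability at least
$\frac12$. As $\Delta_1\ge c$, we get $\P(\bar U_1<-1)\ge c$. Hence
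$\Theta^{(1)}=\E(1-e^{\bar U_1})^+\asymp1$.

For $r=1$ the computation is classical (cf.\ \cite{Sieg}), and we recall it.
The steps of $U$ are independent, with mean $-\Delta=-\Delta_1$ and variance
$2\Delta$. For $0<t<1$, Spitzer's identity \cite{Sp} states that
$\E e^{t\bar U_0}=\exp\sum_{j\ge1}j^{-1}(\E e^{tU_j^+}-1)$. Also
$1-\E e^{tU_1}=\exp(-\sum_{j\ge1}j^{-1}\E e^{tU_j})$. Therefore
\[
\E(1-e^{t\bar U_1})^+=(1-\E e^{tU_1})\,\E e^{t\bar U_0}
=\exp\Bigl\{-\sum_{j\ge1}\frac1j\,\E\min(1,e^{tU_j})\Bigr\}.
\]
Let $t\uparrow1$. Since
$\E\min(1,e^{U_j})=2\P(U_j>0)=\operatorname{erfc}(\sqrt{j\Delta}/2)$, we obtain
\eqref{Ups}. The limit as $\Delta\to\infty$ is clear. As $\Delta\to0$, the
logarithm of $\Upsilon(\Delta)/(1-e^{-\Delta})$ is a Riemann sum for
\[
\int_0^\infty\bigl(e^{-t}-\P(2\mathcal N_1^2>t)\bigr)\frac{dt}t
=\int_0^\infty e^{-t}\log t\,dt-\E\log(2\mathcal N_1^2)=0 .
\]
This completes the proof of Lemma~\ref{factor}.

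\section{The nonlinear estimates}\label{nonlinear}

We write $O(s^\infty)$ for a quantity that is $O(s^k)$ for every $k$. An event
holds \emph{with overwhelming probability} (w.o.p.) if it fails with
probability $O(s^\infty)$. Let $\P_{\bar\vr}$ be the law of the PM with
$\rho_0=h\bar\vr$, where $|\bar\vr|\le1$, and put $\bar p=p_++p_-$.
Theorem~\ref{main} rests on two lemmas.

\begin{lem}\label{window}
Let $L=1$ or $\kappa L\le6$, and put
$p(L)=L(\Theta_+^{(L)}p_++\Theta_-^{(L)}p_-)$. For every long pair,
\[
\P_{\bar\vr}(n-L<\tau\le n)\le p(L)+Cs^\gamma\bar p .
\]
If in addition $|\bar\vr|\le\frac12$, this probability is at least
$p(L)-Cs^\gamma\bar p$. For $\bar\vr=0$ and any $L\le n\le2N$, it is at most
$C\bar p$. Moreover, $p_\pm\asymp se^{-V_\pm/\sigma^2}$.
\end{lem}

\begin{lem}\label{relax}
Each of the following holds w.o.p.\ under $\P_{\bar\vr}$: \ $|\rho_N|\le h/2$; \
$\tau>N$, if $|\bar\vr|\le\frac12$; \ $\max_{n\le N}|\rho_n|\le h/2$, if
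$\bar\vr=0$.
\end{lem}

We deduce the theorem first and prove the lemmas afterwards.

\subsection{Proof of Theorem~\ref{main}}
Let $\mu_n$ be the law of $\rho_n/h$ given $\tau>n$, and let $B$ be the ball of
radius $\frac12$. By Lemma~\ref{relax}, $\mu_n(B)=1-O(s^\infty)$ for $n\le N$,
and $\mu_n(B)\ge\frac12$ implies $\mu_{n+N}(B)=1-O(s^\infty)$. So this estimate
holds uniformly in $n$. For $n\ge N$, the Markov property gives
\[
\P(\tau\le n+L\mid\tau>n)=
\frac{\int\P_{\bar\vr}(N<\tau\le N+L)\,\mu_{n-N}(d\bar\vr)}
{\int\P_{\bar\vr}(\tau>N)\,\mu_{n-N}(d\bar\vr)} .
\]
Put $\ell(n,L)=-\log\P(\tau>n+L\mid\tau>n)$. For $L$ as in Lemma~\ref{window},
the two lemmas yield
\begin{equation}\label{block}
\ell(n,L)=p(L)+O(s^\gamma\bar p)\quad(n\ge N),\qquad
\ell(n,L)\le C\bar p\quad(n<N).
\end{equation}
Let $L_0\le L<2L_0$. Then $Lp\ge c\bar p$ by Lemma~\ref{factor}. If
$\kappa\ge1$, then $L=1$ and $p(1)=p$. If $\kappa<1$, then $\kappa L\le3$, so
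\eqref{block} applies to both $L$ and $2L$. In this case $p(2L)=2Lp$ by
Lemma~\ref{factor}, and the identity $\ell(N,2L)=\ell(N,L)+\ell(N+L,L)$ gives
$p(L)=Lp+O(s^\gamma\bar p)$. This proves (a) and (b) for $L_0\le L<2L_0$. Every
larger $L$ is a sum of such lengths, and $\ell$ is additive, so (a) and (b) hold
in general.

Since $p\le C\min\{1,\kappa\}e^{-c/s^2}$, we have $(N+L_0)p=O(s^\infty)$. Hence
$-\log\P(\tau>n)=np\,(1+O(s^\gamma))+O(s^\infty)$ for all $n$, which implies
(c).

For (d) we use the principal eigenvalue, as in \cite{BL}. Let $\mathcal K$ be
the transition operator of the PM killed at $\tau$. For bounded $\varphi\ge0$,
the function $\mathcal K\varphi$ is the restriction of a nonnegative harmonic
function of \eqref{sde} on $\{\theta<1,\ |\rho|<1\}$. By Harnack's inequality,
$\sup\mathcal K\varphi/\inf\mathcal K\varphi$ on the ball has a bound
independent of $\varphi$. Birkhoff's theorem \cite{Bir} states that a positive
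operator with this property strictly contracts Hilbert's projective metric. So
the oscillation of $\log(\mathcal K^{n+1}1/\mathcal K^n1)$ tends to zero. The
supremum of this ratio does not increase with $n$, and its infimum does not
decrease. Hence the ratio converges to a constant, and (b) identifies the
constant. \qed

\subsection{The change of measure}
Fix $n\le2N$. We relabel the sections as $-n,\dots,0$ and start $X$ at time $-n$
from $(-n,J^n\bar\vr)$. Let $T_k$ be the first time at which $\theta=k$, and put
$\vr_k=J^kx_{T_k}$. Let $\mathcal E$ be the event that the first $k$ with
$|\vr_k|>1$ lies in $(-L,0]$.

We first dispose of the cutoff. By \eqref{lyap}, for small $c$ the generator of
\eqref{nf} applied to $\exp(c\mathcal Q(x)/s^2)$ is at most $\eps e^{C/s^2}$,
with $c$ and $C$ independent of $M$. Also $\E(T_0+n)\le2n$, because $\theta$ has
drift at least $\frac12$. For large $M$, Dynkin's formula gives
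\begin{equation}\label{tube}
\P_{\bar\vr}(|\rho|\text{ reaches }Mh\text{ before }T_0)\le e^{-(K+2)/s^2}.
\end{equation}
Since $v_\pm\le K+1$, this event is negligible in both lemmas.

Put $\phi=\eps\bigl(\frac12\operatorname{tr}(\bG\bG^\T D^2S)+(b_0,g_0)\cdot DS\bigr)$.
By \eqref{HJ}, the generator of \eqref{nf} maps $e^{S/s^2}$ to $\phi e^{S/s^2}$.
The same computation for \eqref{sde} shows that $\phi$ is the integrand in
$\log\mathcal A_\pm$. Since $b$ and $b_0$ have bounded support in $x$, we have
$|\phi|\le C\eps e^{\eps\theta/2}$ and $|\bG^\T DS|\le C$ everywhere. In
particular $\mathcal A_\pm\asymp1$, and \eqref{pscaled} gives
$p_\pm\asymp se^{-V_\pm/\sigma^2}$.

Let $\P^q$ be the law under which the drift has the extra term
$\eps\bG\bG^\T DS$. By Girsanov's theorem, on paths stopped at $T_0$,
\begin{equation}\label{girsanov}
\frac{d\P}{d\P^q}
=\exp\Bigl\{\frac{S_n(q)-q\cdot\vr_0}{s^2}+\int_{-n}^{T_0}\phi\,dt\Bigr\}.
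\end{equation}
Under $\P^q$ the drift of $\theta$ is still at least $\frac12$. So
$\exp(2\int|\phi|\,dt-C'e^{\eps\theta/2})$ is a supermartingale up to $T_0$ if
$C'$ is large and $s$ is small. It follows that
\begin{equation}\label{mgf}
\E^q\exp\Bigl(2\int_{-n}^{T_0}|\phi|\,dt\Bigr)\le C,\qquad
\E e^{q\cdot\vr_0/s^2}\le Ce^{S_n(q)/s^2}.
\end{equation}

\begin{lem}\label{localize}
Let $L\le n$, with $L=1$ or $\kappa L\le6$. There is a constant $C'$ such that
for every regular pair the events
\[
\mathcal G_\pm=\bigl\{|\vr_0-y_\pm|^2\le C's^2\log(1/s),\ \
y_\pm\cdot(\vr_0-y_\pm)\ge-C's^2\log(1/s)\bigr\}
\]
satisfy $\P(\mathcal E\setminus(\mathcal G_+\cup\mathcal G_-))\le Cs^2e^{-v_n/s^2}$.
If $\bar\vr=0$ and the pair is not regular, then
$\P(\mathcal E)\le e^{-(v_\infty+c)/s^2}$.
\end{lem}

\begin{proof}
Let $k_0$ be the even element of $\{-L,1-L\}$, and put $\vr'=\vr_{k_0}$. By
\eqref{tube} we may assume $|\vr'|\le M$. By \eqref{limit},
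$S_{n+k_0}\le S_n+s^2$. Applying \eqref{mgf} at the section $k_0$ to an
$s^2$-net of values of $q$, we get
\begin{equation}\label{net}
\E\bigl(e^{I_n(\vr')/s^2};\ |\vr'|\le M\bigr)\le Cs^{-2d}.
\end{equation}
If $L=1$, put $\Xi=1$. Otherwise $\eps L\le6s^2$ and $\vs^2L\le6s^4$. In that
case put $\Xi=C(1+s^{-2}\sup|\cM|)$, where $\cM$ is the martingale part of $X$
accumulated during the time $2L$ after $T_{k_0}$. Conditionally on the past at
$T_{k_0}$, $\P(\Xi>t)\le Ce^{-ct^2}$. So we may assume $\Xi\le s^{-3/2}$. Then
$T_k-T_{k_0}=k-k_0+O(s^2+\sup|\cM|)$ for $k_0\le k\le0$. Variation of constants,
with \eqref{parts} below for the stochastic integral, gives
\[
|\vr_k-A^{k-k_0}\vr'|\le s^2\Xi,\qquad k_0\le k\le0 .
\]
Since $\|A\|\le1$, the event $\mathcal E$ implies $(1-|\vr'|)^+\le s^2\Xi$. The
nonregular case now follows from \eqref{net} and Lemma~\ref{geometry}. In the
regular case, \eqref{coercive} and \eqref{net} give, for a constant $C_1$,
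\[
\P\Bigl(\mathcal E,\ \Xi^2+s^{-2}\min_\pm|\vr'-y_\pm|^2\ge C_1\log(1/s)\Bigr)
\le Cs^{cC_1-2d}e^{-v_n/s^2}.
\]
Choose $C_1$ with $cC_1-2d\ge2$. On the rest of $\mathcal E$, let $y$ be the
point $y_\pm$ nearest to $\vr'$. By Lemma~\ref{shape}(a),
$\vr_0-y=A^{|k_0|}(\vr'-y)+O(s^2\Xi)$, and
\[
y\cdot(\vr_0-y)=\tfrac12(|\vr'|^2-1)-\tfrac12|\vr'-y|^2+O(s|\vr'-y|+s^2\Xi).
\]
Hence one of the events $\mathcal G_\pm$ occurs.
\end{proof}

\subsection{The fluctuations around the optimal path}
After a change of time, $\P^q$ is the law of the solution $X^q$ of
\eqref{tilt}. The time change preserves the $\vr_k$, and it preserves
$\int\phi\,dt$ if $\phi$ is divided by the same factor as the generator. We
drive all the $X^q$ by one Wiener process, with filtration $(\mathcal F_t)$. We
also cut off the tilted coefficients for $\theta>3/2$ and for large $|x|$, so
that the bounds after \eqref{tilt} hold everywhere. By the next lemma, w.o.p.\
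this does not change the trajectory before $T_0$.

Write $Y\prec a$, or $Y=O_\prec(a)$, if for each $\iota>0$ we have
$|Y|\le s^{-\iota}a$ w.o.p. Put $\omega(t)=(\eps|t|+s^{10})^{1/2}$. For a path
$Y=(Y^\theta,Y^x)$ on $[-n,1]$, define
\[
[Y]=\sup_t|Y_t|+\sup_{t,t'}\frac{|Y_t-Y_{t'}|}{\omega(t-t')},\qquad
\|Y\|=[Y]+\sup_t\frac{|\Pf Y^x_t|}{\omega(1)} .
\]
Take a grid of mesh $s^{10}/\eps$; it has $O(s^{-11})$ points. Apply the
Burkholder--Davis--Gundy inequality between each pair of them, and sum the
$j$-th moments. For each $\iota>0$ and all large $j$, we obtain
\begin{equation}\label{bdg}
\Bigl\|\,\Bigl[\vs\int_{-n}^{\,\cdot}\varphi\,dW\Bigr]\,\Bigr\|_{L^j}
\le C_{j,\iota}\,s^{1-\iota}\,\bigl\|\sup_t|\varphi_t|\bigr\|_{L^j}.
\end{equation}

\begin{lem}\label{fluct}
The deviations $Y^q_t=X^q_t-(t,x^q(t))$ satisfy $\|Y^q\|\prec s$ and
$\|Y^{q'}-Y^q\|\prec s|q'-q|$. The same bounds, with the factor $s^{-\iota}$,
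hold in every $L^j$.
\end{lem}

\begin{proof}
Let $\cM$ be continuous and zero for $t\le-n$. Integration by parts gives
\begin{equation}\label{parts}
\int_{-n}^te^{(t-t')R}d\cM_{t'}
=-\int_0^\infty Re^{t'R}(\cM_t-\cM_{t-t'})\,dt' .
\end{equation}
By \eqref{R}, this function has supremum at most $C\sup|\cM|$ and norm
$\|\cdot\|$ at most $C[\cM]$. Suppose now that $Y_{-n}=0$ and
\[
dY^\theta=d\cM^\theta,\qquad
dY^x=(RY^x+\eps B_1Y^\theta+\eps B_2Y^x)\,dt+d\cM^x,
\]
where $|B_1|\le C$ and $|B_2|\le C\delta$. Then
$\sup|Y^x|\le C[\cM]+C\delta\sup|Y^x|$, so $\sup|Y|\le C[\cM]$. Moving the terms
with $B_1,B_2$ into $\cM$ and using \eqref{parts}, we get
\begin{equation}\label{linear}
\|Y\|\le C(1+\eps n)[\cM]\le C\log(1/s)\,[\cM].
\end{equation}
By the mean value theorem, $Y^q$ satisfies such an equation with
$d\cM=\vs^2g_0^q\,dt+\vs\bG^qdW$. So \eqref{bdg} gives the first claim. The
difference $Y=Y^{q'}-Y^q$ satisfies such an equation with
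\[
d\cM=O(\eps|q'-q||Y^q|)\,dt+O(|q'-q|+|Y|)\,(\vs^2dt+\vs\,dW).
\]
Here we used the $C^2$ bounds and $|x^{q'}-x^q|\le C|q'-q|$. Apply
\eqref{linear} and \eqref{bdg}. The $L^j$ norm of $\|Y\|$ appears on the right
with a factor $O(s^{1-\iota})$ and can be absorbed.
\end{proof}

In particular, $\max_k|T_k-k|\prec s$. For $q=0$ we have $\P^q=\P$, and w.o.p.\
$\vr_k=A^{n+k}\bar\vr+O(\delta)$ for all $k$. With \eqref{tube}, this proves
Lemma~\ref{relax}.

Now fix a regular pair and one of the two solutions $q=\lambda y$. Let $v$,
$\hat\Sigma$, $\alpha$ and $\mathcal A$ be the quantities in \eqref{pscaled},
computed for this $n$. Then $\mathcal A\asymp1$, and
$\mathcal A=\mathcal A_\pm+O(s^{10})$ for a long pair. We use the tilts
\[
q^a=q+asy,\qquad |a|\le s^{1/4},
\]
and mark the corresponding objects by a superscript $a$. Define
\[
Z_k^a=\frac{\lambda(|\vr_k^a|^2-1)}{2s^2},\qquad
m=\lfloor s^{-\gamma}/\kappa\rfloor,\qquad
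t_*=s^{2/3}/\eps,\qquad
\zeta=\sqrt\eps\int_{-n}^{-t_*}\Psi\,dW .
\]
Note that $m\le t_*\le n/2$. By \eqref{hess}, $\zeta$ is a centered Gaussian
vector with covariance $\hat\Sigma+O(s^{2/3})$. For a long pair we realize the
walk \eqref{U} as
\[
U_j=\E U_j-\sqrt\kappa\int_{-j}^0w\cdot dW,\qquad 0\le j\le m,
\]
with $w$ taken at $n=\infty$. For the other regular pairs we use the same
formula with their own $w$, and we replace $\E U_j$ by
$\lambda(|y_{-j}|^2-1)/(2s^2)=O(\kappa j)$. In both cases the $U_j$ are
independent of $\mathcal F_{-t_*}$.

\begin{lem}\label{local}
The following estimates are uniform in $|a|\le s^{1/4}$.
\begin{enumerate}
\item[(a)] $\vr_0^0=y+s\zeta+O_\prec(s^{4/3})$, \
$\vr_0^a=y+s\zeta+O_\prec(s^{5/4})$, and the integral in \eqref{girsanov} equals
$\log\mathcal A+O_\prec(s)$.
\item[(b)] Put $\tilde Z^a=Z_0^0+\lambda\alpha a/s$. Then
$Z_0^a-\tilde Z^a\prec1$. There is an event $\mathcal B$, not depending on $a$,
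such that $\P(\mathcal B\mid\mathcal F_{-t_*})\le Cs^{1/8}$ and, w.o.p.,
$|Z_0^a-\tilde Z^a|\le s^\gamma$ outside $\mathcal B$.
\item[(c)] W.o.p., $|Z_{-j}^a-Z_0^a-U_j|\le s^\gamma$ for all $0\le j\le m$.
\item[(d)] Let the pair be long and $|\bar\vr|\le\frac12$. W.o.p., the
inequality $Z_0^a\le s^{-\gamma/2}$ implies $Z_{-j}^a<0$ for all $m<j\le n$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first integral $\nabla_qS$ equals $y$ at the initial point and $x$ on
$\theta=0$. By It\^o's formula, w.o.p.,
\[
\vr_0^0=y+\vs\int_{-n}^{T_0}\bigl(D(\nabla_qS)\bG^q\bigr)(X_t)\,dW_t+O(\vs^2n).
\]
By \eqref{bdg} and Lemma~\ref{fluct}, replacing the integrand by $\Psi$ costs
$O_\prec(s^2)$. Replacing $T_0$ by $-t_*$ then costs
$O_\prec(s\,\omega(t_*+s))=O_\prec(s^{4/3})$. The estimate for $\vr_0^a$ follows
from \eqref{shift} below. The function $\phi$ and its first derivatives in
$(X,q)$ are $O(\eps e^{\eps\theta/2})$ for bounded $x$. So Lemma~\ref{fluct}
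gives the estimate of the integral.

(b) Let $t_-$ and $t_+$ be the first times after $-t_*$ at which
$\theta^0\ge-s^{35/16}$ and $\theta^0\ge s^{35/16}$, respectively. Since
$\sup|\theta^a-\theta^0|\prec s^{9/4}$ and $t_*\ge s^{2/3}$, w.o.p.\ both $T_0^0$
and $T_0^a$ lie in $[t_-,t_+]$. The inequality
$t_+-t_-\le2s^{35/16}+\|Y^q\|\,\omega(t_+-t_-)$ shows that $t_+-t_-\prec s^2$.
The drift of $\theta^0$ is at least $\frac12$, so
$\E(t_+-t_-\mid\mathcal F_{t_-})\le4s^{35/16}$. Thus the event
$\mathcal B=\{t_+-t_->s^{33/16}\}$ has the required conditional probability.

The function $x^{q^a}-x^q$ has derivative $O(|a|s)$, and by \eqref{hess} its
value at $t=0$ is $as\hat\Sigma y+O(a^2s^2)$. With Lemma~\ref{fluct}, this gives
\begin{equation}\label{shift}
\vr_0^a-\vr_0^0=as\hat\Sigma y
+O_\prec\bigl(|a|s^2+(t_+-t_-)+s\,\omega(t_+-t_-)\bigr).
\end{equation}
The error is $O_\prec(s^2)$, and it is $O_\prec(s^{2+1/32})$ outside
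$\mathcal B$. Take the scalar product with
$\lambda(\vr_0^a+\vr_0^0)/(2s^2)=\lambda s^{-2}(y+O_\prec(s))$ to obtain (b).

(c) Put $e_t=x^a_t-x^*(t)$, where $x^a_t$ is the $x$-component of $X^a_t$. By
Lemma~\ref{fluct} and \eqref{linear}, $\|e\|\prec s$. Lemma~\ref{shape}(a) gives,
simultaneously for $1-n/2\le k\le0$,
\begin{equation}\label{sample}
\vr_k^a=y_k+J^ke_k+O_\prec(\eps s+s\,\omega(s)).
\end{equation}
We may assume $m\ge1$, so that $\eps\le\eps m\le s^{2-\gamma}$. For
$-m\le k\le0$, the error in \eqref{sample} is $O_\prec(s^{5/2-\gamma})$, and
both $\Pf e_k$ and $e_k-e_0$ are $O_\prec(s^{2-\gamma/2})$. Use the last
assertion of Lemma~\ref{floquet} for $\Ps e_k$. For $\Pf e_k$ use the bound
$\Pf^\T(J^\T)^ky_k=O(\sqrt\eps+\eps m)$, which follows from
Lemma~\ref{shape}(a). We obtain
\[
|J^ke_k|^2=|e_0|^2+O_\prec(s^{3-\gamma}),\qquad
y_k\cdot J^ke_k=y\cdot\Ps e_k+O_\prec(s^{3-\gamma}).
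\]
Consequently,
\[
Z_k^a-Z_0^a=\frac{\lambda(|y_k|^2-1)}{2s^2}
-\frac{q\cdot\Ps(e_0-e_k)}{s^2}+O_\prec(s^{1/2-\gamma}).
\]
The drift of $\Ps e$ is $O_\prec(\eps s)$, because $R\Ps=O(\eps)$. By
Lemma~\ref{shape}(b), on $[-m,0]$ the diffusion coefficient of $q\cdot\Ps e$ is
$\vs(w+O(s^{1-\gamma/2}+|Y^{q^a}|))$. So \eqref{bdg} gives
\[
q\cdot\Ps(e_0-e_k)=\vs\int_k^0w\cdot dW+O_\prec(s^{3-\gamma}).
\]
Since $\vs/s^2=\sqrt\kappa$, the claim follows; for a long pair we also use
\eqref{mean}.

(d) If $\eps j\ge1$, then \eqref{char} gives
$|y_{-j}|\le\frac12e^{-\eps(n-j)}+e^{-\eps j}+C\delta\le\frac34$. Since
$\max_k|\vr_k^a-y_k|\prec s$, the claim holds for these $j$. Now let $j>m$ and
$\eps j<1$, so that $\kappa j>s^{-\gamma}$. By Lemma~\ref{shape}(a),
$(J^\T)^jy_{-j}-y=O(\omega(j))$. So \eqref{sample} and $\|e\|\prec s$ give
\[
|\vr_{-j}^a|^2-|\vr_0^a|^2=|y_{-j}|^2-1+O_\prec(s\,\omega(j)),
\]
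simultaneously in $j$. By Lemma~\ref{shape}(c),
$Z_{-j}^a-Z_0^a\le-c\kappa j+O_\prec(\sqrt{\kappa j})$. W.o.p.\ this is less
than $-s^{-\gamma/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{window}}
By Lemma~\ref{localize}, only regular pairs remain. Note that $L\le m+1$. Put
\[
\Uin=\max_{0\le j<L}U_j,\qquad
\Uout=\max\Bigl\{-s^{-\gamma/2},\ \max_{L\le j\le m}U_j\Bigr\},
\]
\[
\psi_t(z)=e^{-z}\one\{-\Uin-t<z\le-\Uout+t\},\qquad
\mathcal X_\pm=e^{\lambda|\zeta|^2/2}\,
\one\{|y\cdot\zeta|\le(1\pm s^\gamma)\alpha s^{1/4}\}.
\]
As in \eqref{doob}, all moments of $e^{\Uin}$ are bounded. Condition $\zeta$ on
$y\cdot\zeta$ and use $\|\lambda\hat\Sigma_\perp\|\le1-c$. This shows that
$\mathcal X_\pm$ is bounded in $L^{1+c'}$ for some $c'>0$, and that
\begin{equation}\label{gauss}
\E\mathcal X_\pm=\frac{2\alpha s^{1/4}\,(1+O(s^\gamma))}
{\sqrt{2\pi\alpha\det(I-\lambda\hat\Sigma_\perp)}} .
\end{equation}

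\emph{Step 1: a fixed tilt.} Since $\nabla S_n(q)=y$,
\[
\frac{S_n(q^a)-q^a\cdot\vr_0^a}{s^2}
=-\frac v{s^2}-Z_0^a+\frac{\lambda|\vr_0^a-y|^2}{2s^2}
-\frac{a\,y\cdot(\vr_0^a-y)}s+O(a^2).
\]
By Lemma~\ref{local}(a), the density \eqref{girsanov} equals
$\mathcal Ae^{-v/s^2}\exp(-Z_0^a+\lambda|\zeta|^2/2+O_\prec(s^{1/4}))$. On the
event $\mathcal G$ that corresponds to $y$, the density is at most
$s^{-C}e^{-v/s^2}e^{\int\phi\,dt}$. By \eqref{mgf} and the Cauchy--Schwarz
inequality, the exceptional events of Lemma~\ref{local} contribute
$O(s^\infty)e^{-v/s^2}$ to $\P(\mathcal E\cap\mathcal G)$. So does the event
$Z_0^a>s^{-\gamma/2}$, because of the factor $e^{-Z_0^a}$.

On the rest of $\mathcal E\cap\mathcal G$, Lemma~\ref{local}(c) gives
$\psi_{s^\gamma}(Z_0^a)=e^{-Z_0^a}$. Parts (a) and (b) give
\begin{equation}\label{Zrough}
Z_0^a=\lambda(y\cdot\zeta+\alpha a)/s+O_\prec(s^{-2/3}),
\end{equation}
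so w.o.p.\ the indicator in $\mathcal X_+$ equals $1$ there. For each $a$ we
obtain
\begin{equation}\label{upper}
\P(\mathcal E\cap\mathcal G)\le\mathcal Ae^{-v/s^2}
\bigl\{(1+Cs^\gamma)\,\E[\mathcal X_+\psi_{s^\gamma}(Z_0^a)]+O(s^\infty)\bigr\}.
\end{equation}
Now let the pair be long and $|\bar\vr|\le\frac12$. By parts (a), (c) and (d),
w.o.p.\ the inequality $\psi_{-s^\gamma}(Z_0^a)>0$ implies both $\mathcal E$ and
$|\vr_0^a-y|<\frac12$. We bound the exceptional events by H\"older's inequality
and get
\begin{equation}\label{lower}
\P(\mathcal E,\ |\vr_0-y|<\tfrac12)\ge\mathcal Ae^{-v/s^2}
\bigl\{(1-Cs^\gamma)\,\E[\mathcal X_-\psi_{-s^\gamma}(Z_0^a)]-O(s^\infty)\bigr\}.
\end{equation}

\emph{Step 2: averaging over the tilt.} The left hand sides of \eqref{upper} and
\eqref{lower} do not depend on $a$. We may therefore average the right hand
sides over $|a|\le s^{1/4}$. Outside $\mathcal B$, w.o.p.,
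\[
\psi_{s^\gamma}(Z_0^a)\le e^{s^\gamma}\psi_{2s^\gamma}(\tilde Z^a),\qquad
\psi_{-s^\gamma}(Z_0^a)\ge e^{-s^\gamma}\psi_{-2s^\gamma}(\tilde Z^a).
\]
The function $a\mapsto\tilde Z^a$ is affine with slope $\lambda\alpha/s$. Hence
the average of $\psi_{\pm2s^\gamma}(\tilde Z^a)$ is at most
\begin{equation}\label{average}
\frac{s^{3/4}}{2\lambda\alpha}\int_\R\psi_{\pm2s^\gamma}(z)\,dz
=\frac{s^{3/4}}{2\lambda\alpha}
\Bigl\{\bigl(e^{\Uin}-e^{\Uout}\bigr)^++O\bigl(s^\gamma e^{\Uin}\bigr)\Bigr\}.
\end{equation}
On $\{\mathcal X_->0\}$ it is w.o.p.\ equal to \eqref{average}. Indeed, by
\eqref{Zrough} with $a=0$, the range of $\tilde Z^a$ then covers the support of
$\psi_{-2s^\gamma}$.

On $\mathcal B$, w.o.p.,
$\psi_{s^\gamma}(Z_0^a)\le e^{\Uin+1}\one\{|\tilde Z^a|\le3s^{-\gamma/2}\}$. The
average of this bound is at most $Cs^{3/4-\gamma/2}e^{\Uin}$, and the same
quantity bounds \eqref{average}. Now $\mathcal X_\pm$ is
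$\mathcal F_{-t_*}$-measurable, and
$\E(\one_{\mathcal B}e^{\Uin}\mid\mathcal F_{-t_*})\le Cs^{1/16}$ by the
Cauchy--Schwarz inequality. By \eqref{gauss}, the event $\mathcal B$ changes the
averaged expectations by $O(s^{1+1/16-\gamma/2})=O(s^{1+\gamma})$.

\emph{Step 3: conclusion.} The variables $\mathcal X_\pm$ are independent of
$(\Uin,\Uout)$. By \eqref{gauss} and \eqref{average}, the upper bound
\eqref{upper} and the lower bound \eqref{lower} both take the form
\begin{equation}\label{final}
\frac{s\,\mathcal Ae^{-v/s^2}}
{\lambda\sqrt{2\pi\alpha\det(I-\lambda\hat\Sigma_\perp)}}
\Bigl\{\E\bigl(e^{\Uin}-e^{\Uout}\bigr)^++O(s^\gamma)\Bigr\}.
\end{equation}
If $\bar\vr=0$, this is at most $Cse^{-v_\infty/s^2}\le C\bar p$, by
Lemma~\ref{geometry}. For a long pair, the first factor is $p_\pm(1+O(s))$ by
\eqref{pscaled}. By \eqref{doob}, $\bar U_{m+1}\le-s^{-\gamma/2}$ w.o.p., so the
expectation in \eqref{final} is $L\Theta_\pm^{(L)}+O(s^\infty)$. Now add the
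contributions of $y_+$ and $y_-$. The two events in \eqref{lower} are disjoint,
and the remainder in Lemma~\ref{localize} is $O(s\bar p)$. This proves
Lemma~\ref{window} and completes the proof of Theorem~\ref{main}. \qed

\section{Applications}\label{applications}

The estimates of Section~\ref{paths} hold with $\delta$ replaced by
$\delta_1=h+h\chi/\eps$. Hence, up to factors $1+O(\delta_1)$,
\begin{equation}\label{leading}
V_\pm\approx\frac{h^2}{2\lambda_1},\qquad
\Delta_1\approx\frac{h^2\,\nu\cdot\Gamma\nu}{2\lambda_1^2\sigma^2},\qquad
p_\pm e^{V_\pm/\sigma^2}\approx\frac\sigma h\sqrt{\frac{\lambda_1}{2\pi}}\,
\prod_{i=2}^d\Bigl(1-\frac{\lambda_i}{\lambda_1}\Bigr)^{-1/2}.
\end{equation}
We now check the hypotheses in three situations.

\subsection{A fixed limit cycle}
Suppose that all eigenvalues of $A$ lie inside the unit circle, and that the
noise is not tangent to the orbit at some point of it. Then $\Gamma\neq0$. A
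linear change of $\rho$ makes $\|A\|<1$, and a small further stretch along $\nu$
makes $\lambda_1$ simple. So (H1)--(H3) hold with $r=1$ and $K$ large. For every
small fixed $h$, and all $n\ge N=O(\log(1/\sigma))$,
\[
\P(\tau=n+1\mid\tau>n)=(p_++p_-)(1+O(\sigma^\gamma)),\qquad\sigma\to0,
\]
where the constant now depends on $h$ and on the cycle. Noise acting on a single
variable is allowed. The neuron models in \cite{HM} are forced only through
their voltage equations, so their noise is degenerate.

\subsection{A real multiplier reaching the unit circle}
Consider a family of cycles with uniformly bounded data. Suppose that a simple
multiplier $\mu$ tends to $1$, as at a fold, or to $-1$, as at a period
doubling, while the others stay away from the unit circle. Put $\eps=1-|\mu|$.
Choose coordinates in which $A$ is block diagonal, with first block $\mu$ and
second block of norm at most $1-c$. Then $Q_{11}=\Gamma_{11}/(1-\mu^2)$, and the
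other entries of $Q$ are bounded. If $\Gamma_{11}\ge c$, then (H1)--(H3) hold
for small $\eps$, with $r=1$ or $r=2$ respectively.

For $h=c\eps$ with $c$ small, Theorem~\ref{main} applies whenever
$\sigma\ll\eps^{3/2}$, and the turnover occurs at $\sigma\asymp\eps^2$. Beyond
it, the fixed-cycle formula $p_++p_-$ overestimates the rate by a factor of
order $\sigma^2/\eps^4$.

\subsection{Weakly damped planar oscillators}
Let $f=f_0+\eps'f_1$, where $f_0$ has an annulus of closed orbits and the
averaged equation has a linearly stable equilibrium. The van der Pol oscillator
is an example. Take for $\rho$ a first integral of $f_0$ minus its value on the
limit cycle at the same phase. Then $F=O(\eps')$ and $\eps=1-A\asymp\eps'$, so
$\chi=O(\eps)$. If $\Gamma\ge c$, the theorem applies with $r=1$ and with a
small $h$ independent of $\eps$. The rate is
$\sum_\pm\Upsilon(\Delta_{1,\pm})\,p_\pm$ for all $\sigma\ll\sqrt\eps$, and the
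turnover occurs at $\sigma\asymp\eps$.

\section{Discussion}\label{discussion}

Under (H1)--(H4), the number of rotations before exit is approximately geometric
as soon as $\sigma\ll h\sqrt\eps$. The smaller scale $\sigma\asymp\eps h$ does
not limit the geometric law. It marks the point where the action of one rotation
along the optimal path falls to the order of $\sigma^2$, and the prefactor
changes form.

Several questions remain. We have not treated a complex pair of multipliers
reaching the unit circle away from $\pm1$. We know no closed form for
$\Theta_\pm$ when $r=2$. For $\sigma\gg\eps h$, the one-step exit probability is
identified only in the limit $n\to\infty$ and for nondegenerate noise; otherwise
our estimates concern blocks of rotations. The exponent $\gamma=1/40$ has not
been optimized. Finally, our results concern small balls, and exit from the
whole basin of attraction would require control of optimal paths far from the
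cycle.

\begin{thebibliography}{99}
\bibitem{BRR} R.~R. Bahadur and R. Ranga Rao, On deviations of the sample mean,
\emph{Ann. Math. Statist.} 31 (1960).
\bibitem{BB} M. Baudel and N. Berglund, Spectral theory for random Poincar\'e
maps, \emph{SIAM J. Math. Anal.} 49 (2017); arXiv:1611.04869.
\bibitem{B} N. Berglund, Reducing metastable continuous-space Markov chains to
Markov chains on a finite set, arXiv:2303.12624.
\bibitem{BG} N. Berglund and B. Gentz, On the noise-induced passage through an
unstable periodic orbit II: General case, \emph{SIAM J. Math. Anal.} 46 (2014);
arXiv:1208.2557.
\bibitem{BL} N. Berglund and D. Landon, Mixed-mode oscillations and interspike
interval statistics in the stochastic FitzHugh--Nagumo model,
\emph{Nonlinearity} 25 (2012).
\bibitem{Bir} G. Birkhoff, Extensions of Jentzsch's theorem,
\emph{Trans. Amer. Math. Soc.} 85 (1957).
\bibitem{BR} F. Bouchet and J. Reygner, Generalisation of the Eyring--Kramers
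transition rate formula to irreversible diffusion processes,
\emph{Ann. Henri Poincar\'e} 17 (2016).
\bibitem{Day} M.~V. Day, On the exponential exit law in the small parameter exit
problem, \emph{Stochastics} 8 (1983).
\bibitem{FJ} W.~H. Fleming and M.~R. James, Asymptotic series and exit time
probabilities, \emph{Ann. Probab.} 20 (1992).
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of
Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{GSV} T. Grafke, T. Sch\"afer and E. Vanden-Eijnden, Sharp asymptotic
estimates for expectations, probabilities, and mean first passage times in
stochastic systems with small noise, arXiv:2103.04837.
\bibitem{HM} P. Hitczenko and G.~S. Medvedev, The Poincar\'e map of randomly
perturbed periodic motion, \emph{J. Nonlinear Sci.} 23 (2013); arXiv:1206.0380.
\bibitem{MM} V.~I. Mel'nikov and S.~V. Meshkov, Theory of activated rate
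processes: exact solution of the Kramers problem, \emph{J. Chem. Phys.} 85
(1986).
\bibitem{N} B. Nectoux, The Eyring--Kramers formula for non-Gibbsian diffusions
in a double-well potential, arXiv:2612.22087.
\bibitem{Pick} J. Pickands III, Upcrossing probabilities for stationary Gaussian
processes, \emph{Trans. Amer. Math. Soc.} 145 (1969).
\bibitem{Sieg} D. Siegmund, \emph{Sequential Analysis: Tests and Confidence
Intervals}, Springer, 1985.
\bibitem{Sp} F. Spitzer, A combinatorial lemma and its application to
probability theory, \emph{Trans. Amer. Math. Soc.} 82 (1956).
\end{thebibliography}

\end{document}
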